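# Tight Proportionality Bounds for Neutral Max Rules in Approval-based Budgeting

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the budgeting framework of Faliszewski and Talmon, a Max rule maximizes the voters' total satisfaction. We determine how well such a rule can approximate extended justified representation, counted in funded items, when its satisfaction function is neutral: it may read the costs and the budget limit, but not the names of the items. Suppose that a group is $\alpha\ge1$ times as large as it must be to pay for $t$ commonly approved items. Some member can be guaranteed $\frac{\alpha}{\alpha+1}t$ approved funded items, up to rounding, and no larger fraction can be guaranteed, even up to an additive constant. If satisfaction depends only on the costs of a voter's own funded items, then the best approximation of justified representation with $m$ items is $\Theta(\sqrt m)$.

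## 1 Introduction

In participatory budgeting, residents vote on how to spend public money. Faliszewski and Talmon [5] proposed to build methods for this task from two parts: a *satisfaction function*, which scores a budget for a voter, and a way of optimizing the total score. They studied nine such methods and suggested trying other satisfaction functions.

Here we ask how much any other function could achieve. We take proportionality as the goal, because with equal costs the framework achieves it. There, harmonic satisfaction gives Proportional Approval Voting (PAV), which satisfies extended justified representation (EJR) [1]. With unequal costs PAV fails badly [8]. However, a satisfaction function may read the costs, the voter's unfunded items, and the items funded for others, so one might hope to repair PAV within the framework.

Counting representation in items, we show the following.

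1. Among Max rules with neutral satisfaction functions, the best fraction of their EJR entitlement that can be promised to groups which are $\alpha$ times large enough is exactly $\alpha/(\alpha+1)$, up to rounding. Thus ordinary cohesive groups can be promised one half, and no constant $\alpha$ secures the full entitlement. A single function, which uses the budget limit, is optimal for all $\alpha$. The impossibility (Theorem 1) is our main result. It also holds if the sum is replaced by any other symmetric objective.
2. If a voter's satisfaction depends only on the costs of her approved funded items, as in all nine methods of [5], then a Max rule loses a factor of $\Omega(\sqrt m)$ already for justified representation (JR). This is tight.
3. No Greedy or Proportional greedy rule satisfies EJR if its satisfaction function does not depend on the limit.

The negative results allow ties to be broken by any fixed priority order.

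| Rules | Functions | Impossible | Possible |
|---|---|---|---|
| Max | neutral | $(\alpha,\beta,d)$-EJR for $\beta>\frac{\alpha}{\alpha+1}$, any $d$ | $(\alpha,\frac{\alpha}{\alpha+1},\frac12)$-EJR |
| Max | private | $k$-JR with up to $(2k+1)^2$ items | $4\sqrt m$-JR for $m\ge4$ |
| both greedy kinds | independent of the limit | EJR | |

*Table 1: Summary of the results. The terms are defined in Sections 2 and 3.*

### 1.1 Related Work

JR and EJR are due to Aziz et al. [1]. Proportionality axioms for budgeting were developed in [2, 3, 7, 8]. We use the version of EJR of Peters, Pierczyński and Skowron [8]. Their Method of Equal Shares satisfies it, so the losses that we prove are caused by the framework.

The closest earlier result is also in [8]. It shows that a rule cannot be proportional if it depends only on the voters' utilities and on the family of feasible budgets. That argument compares two scenarios which differ only in their costs, so it does not constrain satisfaction functions that read the costs. Our bound covers such functions and identifies the best approximation.

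For committees, Lackner and Skowron [6] characterize the rules that maximize a total score. Peters and Skowron [9] prove limits of welfarist rules by comparing outcomes with the same welfare statistics, an idea that we also use. Our way of extracting prices from a replicated scenario is in the spirit of Debreu and Scarf [4].

The positive side of our main bound is the easy direction. It combines the marginal-contribution analysis of PAV [1] with a cost penalty. Skowron [11] uses a cost penalty, with a different objective, to obtain the core up to one item.

## 2 Budgeting Methods

### 2.1 Budgeting Scenarios

We follow the notation of [5]. A *scenario* $E=(A,V,c,\ell)$ has a set $A$ of $m$ items with positive integer costs $c(a)$, a set $V$ of $n$ voters with approval sets $A_v\subseteq A$, and an integer limit $\ell$. A *budget* $B\subseteq A$ is *feasible* if $c(B)\le\ell$. We write $B_v=A_v\cap B$ and $[k]=\{1,\dots,k\}$.

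### 2.2 Satisfaction Functions

A satisfaction function assigns a real number $f(A_v,B)$ to each approval set and budget. We let $f$ depend on $A$, $c$ and $\ell$. The functions in [5] do not use $\ell$; allowing it strengthens our lower bound, and Proposition 1 makes use of it.

**Definition 1.** A satisfaction function is *neutral* if $f(\rho(A_v),\rho(B))=f(A_v,B)$ for every cost-preserving permutation $\rho$ of $A$. It is *private* if it is one fixed function, common to all scenarios, of the multiset of costs of $B_v$.

The functions $|B_v|$, $c(B_v)$ and $\mathbf 1_{|B_v|>0}$ of [5] are private, and every private function is neutral.

### 2.3 Max Rules and Greedy Rules

The *Max rule* $\mathcal R^m_f$ selects a feasible budget that maximizes $\sum_v f(A_v,B)$. The *Greedy rule* repeatedly adds the affordable item that increases this sum the most, until no item is affordable. The *Proportional greedy rule* compares increases per unit of cost.

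Max rules break ties by a priority order on budgets that does not depend on the votes. Greedy rules of both kinds use a fixed order on items. Our positive results hold for every maximizer.

**Definition 2.** The *type* of voter $v$ under $B$ consists of the multiset of costs of $A_v$ and that of $B_v$. Two budgets are *equivalent* if they have the same multiset of costs and give each type to the same number of voters.

For neutral $f$, the value $f(A_v,B)$ is determined by the type of $v$ and the multiset of costs of $B$. Hence equivalent budgets give the same list of satisfactions, up to order. They tie under the sum, the product, leximin, and every other symmetric objective.

## 3 Proportionality Axioms

Let $\alpha\ge1$. A group $S\subseteq V$ is *$\alpha$-cohesive* for a nonempty set $T\subseteq A$ if all its members approve all of $T$ and $|S|/n\ge\alpha\,c(T)/\ell$.

**Definition 3.** Let $0<\beta\le1$ and $d\ge0$. A budget $B$ satisfies *$(\alpha,\beta,d)$-EJR* if, whenever $S$ is $\alpha$-cohesive for $T$, some $v\in S$ has $|B_v|\ge\beta|T|-d$. It satisfies *$\alpha$-JR* if every such group has a member with $B_v\neq\emptyset$.

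EJR is $(1,1,0)$-EJR, and JR is $1$-JR. A rule satisfies an axiom if its winning budget always does.

## 4 Max Rules with Neutral Functions

We start with what is possible. Let $H(t)=1+\frac12+\dots+\frac1t$, with $H(0)=0$, and consider the neutral function
$$f^*(A_v,B)=H(|B_v|)-\frac{c(B)}{\ell+1/2}.$$

**Proposition 1.** *For every $\alpha\ge1$, the rule $\mathcal R^m_{f^*}$ satisfies $(\alpha,\frac{\alpha}{\alpha+1},\frac12)$-EJR. For integer $\alpha$ it satisfies $(\alpha,\frac{\alpha}{\alpha+1},0)$-EJR.*

*Proof.* Let $B$ maximize total satisfaction over all subsets of $A$, feasible or not. Removing an item $b\in B$ does not help, so
$$\sum_{v:\,b\in A_v}\frac1{|B_v|}\ge\frac{n\,c(b)}{\ell+1/2}.$$
The left-hand sides sum to at most $n$ over $b\in B$. Thus $c(B)\le\ell+1/2$, and $B$ is feasible by integrality. So the best feasible budgets are exactly the unconstrained maximizers.

Let $S$ be $\alpha$-cohesive for $T$, and let $t=|T\setminus B|$. We may assume $t\ge1$. The cheapest item $a\in T\setminus B$ costs at most $c(T)/t$. Adding it does not help, so
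$$\sum_{v\in S}\frac1{|B_v|+1}\le\frac{n\,c(a)}{\ell+1/2}<\frac{|S|}{\alpha t}.$$
Hence some $v\in S$ has $|B_v|>\alpha t-1$. Since also $|B_v|\ge|T|-t$, we get $(\alpha+1)|B_v|>\alpha|T|-1$. Both claims follow. ∎

Our main result shows that this fraction cannot be improved.

**Theorem 1.** *Let $\alpha\ge1$, $\beta>\frac{\alpha}{\alpha+1}$ and $d\ge0$. There is a scenario in which every feasible budget is equivalent to a budget that violates $(\alpha,\beta,d)$-EJR.*

**Corollary 1.** *For these parameters, no Max rule with a neutral satisfaction function satisfies $(\alpha,\beta,d)$-EJR.*

*Proof.* Take the scenario of Theorem 1. Among all budgets $\rho(B)$, where $B$ is a maximizer and $\rho$ is a cost-preserving permutation, let $B^*=\rho(B)$ have the highest priority. Let $B'$ be a violating budget equivalent to $B$. Then $B'$ is a maximizer, and $B^*=\rho'(B')$ for some cost-preserving $\rho'$. After applying $\rho'$ to all approval sets, $B^*$ wins and violates the axiom. ∎

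The rest of this section proves Theorem 1. Intuitively, a type does not reveal whether a voter's cheap items are shared by a large group, and so cost her almost nothing, or have used up her share of the money. In the first case the axiom may entitle her to a more expensive item, so she must be offered it in the second case too. A rule can avoid overspending by letting expensive items displace cheap ones. We show that this requires weighting some cost levels far above others, which causes overspending elsewhere.

More formally, suppose for a contradiction that:

> $(\ast)$ Every scenario has a feasible budget all of whose equivalent budgets satisfy $(\alpha,\beta,d)$-EJR.

Decreasing $\beta$ weakens the axiom, so we may assume $\beta<1$. Note that $\beta>1/2$ and $\beta/(1-\beta)>\alpha$. Hence, for a large integer $s$ and for $u=\lfloor\alpha(s+1)\rfloor+1$, we have
$$\beta s-d>(1-\beta)u.\tag{1}$$
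Fix such $s$ and $u$, and rationals $p,q$ with
$$\frac1u<p<q\le\frac1{\alpha(s+1)}.\tag{2}$$
Then $1<pu<2$.

### 4.1 From Budgets to Valuations

Let $L$ be a positive integer; we call the elements of $[L]$ *scales*. Let $\mathcal P\supseteq\{p,q,2\}$ be a finite set of positive rational *prices*. Both will be chosen at the end of the proof. Fix an integer $R\ge\max\{u,1/\min\mathcal P\}$.

A *state* is a vector $\sigma\in\{0,\dots,R\}^L$, and $|\sigma|=\sum_j\sigma_j$. It will record how many items a voter receives at each scale. A *valuation* consists of a real function $\varphi$ on states and of weights $\pi_1,\dots,\pi_L\ge0$. The *profit* of a state at a price vector $x\in\mathcal P^L$ is
$$U(\sigma,x)=\varphi(\sigma)-\sum_j\pi_jx_j\sigma_j.$$
A state is *optimal at $x$* if it maximizes this profit. The *expenditure* $e(x)$ is the least value of $\sum_jx_j\sigma_j$ over the states optimal at $x$. We call an optimal state that attains it *cheapest*.

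**Definition 4.** A valuation is *admissible* if the following hold for all $x\in\mathcal P^L$ and $j\in[L]$.

- **(A1)** Every state $\sigma$ optimal at $x$ has $|\sigma|\ge\beta\lfloor1/(\alpha x_j)\rfloor-d$.
- **(A2)** If $x_j=q$, then no state $\sigma$ that has $|\sigma|\le u$ and uses only scales below $j$ is optimal at $x$.

**Lemma 1.** *Under $(\ast)$, there is a finitely supported distribution on admissible valuations such that $\mathbb E[e(x)]\le1$ for every $x\in\mathcal P^L$.*

*Proof.* We build a scenario from many disjoint copies of finitely many gadgets, and read a valuation off the budget given by $(\ast)$.

**Gadgets.** Let $M\ge R$ be a common multiple of the numerators of all prices. Items of scale $j$ cost $c_j=M^j$. A *slot* is a pair $(j,r)\in[L]\times[R]$.

A gadget is specified by a block size $g(j,r)$ for each slot. It has $W$ ordered voters, where $W$ is a common multiple of all block sizes used below. For each slot $(j,r)$, we cut the voters into consecutive blocks of size $g(j,r)$. For each block we create an item of scale $j$, approved by exactly that block. Thus every voter approves one item per slot. The *price* of the slot is $c_j/g(j,r)$, the cost per supporter. We use two families of such gadgets.

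- For each $x\in\mathcal P^L$, the *plain gadget* $G(x)$ has $g(j,r)=c_j/x_j$.
- For each triple $(x,j,\sigma)$ as in (A2), the *test gadget* is obtained from $G(x)$ by giving block size $c_j/q$ to all slots $(i,r)$ with $r\le\sigma_i$. We call these slots *shared*. Their price is at most $q/M\le x_i$.

We also use an *idle gadget* for each scale $j$, which has one item of cost $c_j$ and no voters.

Our scenario will have $\ell=n$, so the size condition for cohesiveness is $|S|\ge\alpha c(T)$. A *selection* is a subset of the items of one gadget. It is *bad* if some group of that gadget's voters then witnesses a violation of the axiom. The *signature* $z(K)$ of a selection $K$ lists the number of voters in each state and the money spent on each scale. All approval sets have the same multiset of costs, so budgets with the same total signature are equivalent.

**Separation.** For a set $\mathcal S$ of selections, consider the following system in an unknown vector $\theta$. For each $K\in\mathcal S$ and each selection $K'$ of the same gadget, require
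$$\theta\cdot z(K)\ge\theta\cdot z(K'),\quad\text{strictly if $K'$ is bad.}\tag{3}$$
If (3) has no solution, then Motzkin's transposition theorem [10] gives nonnegative integers $\mu(K,K')$ with
$$\sum\mu(K,K')\,\bigl(z(K)-z(K')\bigr)=0,$$
and with $\mu(K,K')>0$ for some pair in which $K'$ is bad. Fix one such certificate for each of the finitely many unsolvable sets $\mathcal S$. Let $N_0$ be a positive integer exceeding all the sums $\sum\mu(K,K')$. Let $N_1$ be $N_0$ times the total number of selections.

Take a positive rational probability vector $\omega$ on $\mathcal P^L$, and a large $N$ such that all numbers $N\omega(x)$ are integers of size at least $N_1$. Form a scenario from $N\omega(x)$ copies of each $G(x)$ and $N_1$ copies of each test gadget. Set $\ell=n$, and add $\ell+N_0$ copies of each idle gadget.

Let $B$ be given by $(\ast)$, and let $\mathcal S$ consist of the selections that $B$ makes in at least $N_0$ copies. Then (3) has a solution. Otherwise we could replace $K$ by $K'$ in $\mu(K,K')$ copies, using distinct copies for distinct pairs. This would give an equivalent budget that contains a bad selection.

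Write a solution as $\theta=(\varphi,-\pi)$. Feasibility of $B$ puts the empty selection of each idle gadget in $\mathcal S$, so $\pi_j\ge0$. By the pigeonhole principle, every gadget has a selection in $\mathcal S$. Consequently, within each gadget, all selections in $\mathcal S$ maximize $\theta\cdot z$, and no bad selection does.

Split the cost of each item equally among its supporters. In a plain or test gadget, $\theta\cdot z(K)$ becomes the sum over voters $v$ of
$$\varphi(\text{state of }v)-\sum_{(j,r)\text{ funded for }v}\pi_j\cdot\text{price}(j,r).\tag{4}$$
This term depends only on the set of slots funded for $v$, and any set of slots can be funded for all voters at once. So a selection maximizes $\theta\cdot z$ if and only if every voter's set of slots maximizes (4). In $G(x)$, the term (4) is the profit of her state at $x$.

**Admissibility.** Let $\sigma$ be optimal at $x$, and give it to all voters of $G(x)$. This selection is a maximizer, so it is not bad. A block of scale $j$ approves $R$ common items of that scale, and it is large enough for $\lfloor1/(\alpha x_j)\rfloor\le R$ of them. This gives (A1).

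For (A2), fund exactly the shared slots in the test gadget of $(x,j,\sigma)$. The first $c_j/q$ voters all receive the same $|\sigma|$ items. Let $T$ consist of these items and of $s$ items of scale $j$ that these voters all approve. Then
$$c(T)\le uc_j/M+sc_j\le(s+1)c_j,$$
so by (2) the group is $\alpha$-cohesive for $T$. By (1), $\beta(|\sigma|+s)-d>|\sigma|$. Thus the selection is bad, and some other set of slots, with state $\tau$, has a strictly larger value of (4).

In this gadget, (4) equals the profit at $x$ plus a nonnegative discount for each shared slot used. The set of all shared slots collects every discount. Hence $U(\tau,x)>U(\sigma,x)$, which gives (A2).

**Expenditure.** Fewer than $N_1$ copies make a selection outside $\mathcal S$. Every other copy of $G(x)$ spends at least $We(x)$. Moreover, $e(x)\le LR\max\mathcal P$ and $\ell=W(N+O(1))$ as $N\to\infty$. Feasibility of $B$ gives
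$$\sum_x\omega(x)e(x)\le1+O(1/N).$$
Only finitely many vectors $(e(x))_x$ are possible. So some admissible valuation has $\sum_x\omega(x)e(x)\le1$, and by continuity such a valuation exists for every probability vector $\omega$. The minimax theorem for finite games now gives the required distribution. ∎

From now on, all expectations refer to this distribution.

### 4.2 Dominant Weights Are Rare

For an integer $k\ge2$, choose a positive rational $y_0\le1/k$ such that
$$\beta\lfloor1/(\alpha y)\rfloor-d\ge\frac1{2\alpha y}\qquad\text{for all }0<y\le y_0.$$
This is possible since $\beta>1/2$. Put $y_t=\frac12y_0k^{t-k}$ for $t\in[k]$, and let
$$\mathcal P_k=\{y_t,2y_t:t\in[k]\},\qquad\Lambda_k=2k/y_1.$$
These quantities do not depend on $L$. In a sequence of scales $j_1<\dots<j_k$, call $j_t$ a *record* if $\pi_{j_t}>0$ and $\pi_{j_t}\ge\Lambda_k\pi_{j_i}$ for all $i<t$.

**Lemma 2.** *If $\mathcal P\supseteq\mathcal P_k$, then every fixed sequence of $k$ scales has at most $12\alpha$ records in expectation.*

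*Proof.* Let $x$ have price $y_t$ at scale $j_t$ for each $t$, and price $2$ elsewhere. Obtain $x^t$ from $x$ by doubling the price of $j_t$ and raising the prices of $j_1,\dots,j_{t-1}$ to $2$. Fix a valuation and a record $j_t$. Let $\sigma$ and $\tau$ be cheapest optimal states at $x$ and $x^t$, respectively, with the same $\sigma$ used for all $t$.

By (A1), $|\tau|\ge1/(4\alpha y_t)$. In $x^t$, every scale other than $j_t$ has price at least $ky_t$. Therefore
$$y_t\tau_{j_t}\ge\frac1{4\alpha}-\frac{e(x^t)}k.$$
Adding the inequalities $U(\sigma,x)\ge U(\tau,x)$ and $U(\tau,x^t)\ge U(\sigma,x^t)$ gives
$$\sum_j\pi_j(x^t_j-x_j)(\sigma_j-\tau_j)\ge0.$$
Since $j_t$ is a record and $|\sigma|\le e(x)/y_1$, it follows that
$$\pi_{j_t}y_t(\tau_{j_t}-\sigma_{j_t})\le2\sum_{i<t}\pi_{j_i}\sigma_{j_i}\le\frac{2\pi_{j_t}}{\Lambda_k}\cdot\frac{e(x)}{y_1}=\pi_{j_t}\frac{e(x)}k.$$
Thus every record satisfies
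$$\frac1{4\alpha}\le y_t\sigma_{j_t}+\frac{e(x^t)+e(x)}k.$$
Summing over the records, their number is at most $4\alpha\bigl(2e(x)+\frac1k\sum_te(x^t)\bigr)$. By Lemma 1, this has expectation at most $12\alpha$. ∎

### 4.3 Low Expenditure Forces Dominant Weights

For $J\in[L]$, let $p^J$ be the vector with price $p$ on scales $1,\dots,J$ and price $2$ on the other scales. Let $\Phi(J)$ be the maximum profit at $p^J$; it is nondecreasing in $J$. Let $\sigma^J$ be a cheapest optimal state at $p^J$.

Call $J$ *frugal* if $e(p^J)<pu$. In this case $|\sigma^J|<u$, and $\sigma^J$ uses no scale above $J$, because $pu<2$. By Markov's inequality, each $J$ is frugal with probability at least
$$\delta=1-\frac1{pu}>0.\tag{5}$$
Put $\gamma=q-p$.

**Lemma 3.** *If $I<J$ are both frugal, then for every scale $j\in(I,J]$,*
$$\gamma\pi_j<\Phi(J)-\Phi(I)\le2\sum_{I<i\le J}\pi_i\sigma^J_i.$$

*Proof.* The second inequality follows from $\Phi(I)\ge U(\sigma^J,p^I)$.

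For the first, obtain $x$ from $p^I$ by setting $x_j=q$. By (A2), some state $\tau$ has $U(\tau,x)>U(\sigma^I,x)=\Phi(I)$. We have $\tau_j\ge1$, as otherwise $U(\tau,x)=U(\tau,p^I)\le\Phi(I)$. The vector $p^J$ is coordinatewise at most $x$, and it is smaller by $\gamma$ at scale $j$. Hence $\Phi(J)\ge U(\tau,x)+\gamma\pi_j$. ∎

For integers $w<w'$, call $J$ a *$(w,w')$-gap* if $J$ is frugal and $\sigma^J$ uses no scale in $(J-w',J-w]$.

**Lemma 4.** *For every integer $w\ge1$ and every $\varepsilon\in(0,1)$, there are integers $k$ and $w'>w$, independent of $L$ and $\mathcal P$, with the following property. If $w'$ divides $L$ and $\mathcal P\supseteq\mathcal P_k$, then the expected number of $(w,w')$-gaps is at most $\varepsilon L$.*

*Proof.* Choose an integer $k\ge(2+12\alpha)w/\varepsilon$. Put $\eta=\gamma/(2u)$, and choose an integer $\lambda\ge1$ with $\eta(1+\eta)^\lambda\ge\Lambda_k$. Let $w'=\lambda k^3$.

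Cut $[L]$ into consecutive *segments* of length $w'$. Cut each segment into $k$ consecutive *rows* of length $\lambda k^2$, and each row into $k$ consecutive *cells* of length $\lambda k$. The $k$ scales of a row that have the same offset within their cells form a *progression*. The $L/k$ progressions partition $[L]$. By Lemma 2, they contain at most $12\alpha L/k$ records in expectation.

Fix a valuation and a segment that contains a gap. Let $J_0$ be its first gap. For as long as possible, let $J_i$ be its first gap that is at least $J_{i-1}+w$. If this sequence ends with $J_r$, then the segment has at most $w(r+1)$ gaps.

For $i\ge1$, let the *peak* $j_i$ be a scale of largest weight in $(J_i-w,J_i]\subseteq(J_{i-1},J_i]$. Put $D_i=\Phi(J_i)-\Phi(J_0)$. Since $J_i$ is a gap and $J_0>J_i-w'$, every scale above $J_0$ used by $\sigma^{J_i}$ lies in $(J_i-w,J_i]$. For $i\ge1$, Lemma 3 therefore gives
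$$0<D_i\le2u\,\pi_{j_i}\qquad\text{and}\qquad D_i-D_{i-1}>\gamma\pi_{j_i}\ge\eta D_i.$$
In particular, $\pi_{j_i}>0$ and $D_i\ge(1+\eta)D_{i-1}$. Lemma 3 also gives $\gamma\pi_j<D_i$ for all $j\in(J_0,J_i]$. For such $j$, and for $i+\lambda\le r$, we conclude that
$$\pi_{j_{i+\lambda}}\ge\frac{D_{i+\lambda}}{2u}\ge\frac{(1+\eta)^\lambda D_i}{2u}\ge\Lambda_k\pi_j.\tag{6}$$

Now take a peak that is outside the row of $J_0$ and is not among the first $\lambda$ peaks of its cell. It equals $j_{i+\lambda}$ for some peak $j_i$ of the same cell. All earlier members of its progression lie in earlier cells of its row, and hence in $(J_0,J_i]$. By (6), this peak is a record of its progression.

The row of $J_0$ contains fewer than $\lambda k^2$ peaks. The first $\lambda$ peaks of the $k^2$ cells account for at most $\lambda k^2$ more. So $r+1$ is at most $2\lambda k^2=2w'/k$ plus the number of records in the segment. Summing over the segments, the expected number of gaps is at most
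$$w\left(\frac{2L}k+\frac{12\alpha L}k\right)\le\varepsilon L.\qquad∎$$

*Proof of Theorem 1.* Let $\varepsilon=\delta/(2u)$ and $w_0=1$. For $t=1,\dots,u$, apply Lemma 4 to $w_{t-1}$ and $\varepsilon$, obtaining $k_t$ and $w_t>w_{t-1}$. Let $L$ be a common multiple of $w_1,\dots,w_u$, and let $\mathcal P=\{p,q,2\}\cup\bigcup_t\mathcal P_{k_t}$. Take the distribution of Lemma 1 for this choice.

If $J$ is frugal, then $\sigma^J$ uses fewer than $u$ scales. It therefore misses one of the $u$ disjoint intervals $(J-w_t,J-w_{t-1}]$, so $J$ is a $(w_{t-1},w_t)$-gap for some $t$. By Lemma 4, the expected number of frugal $J$ is at most $u\varepsilon L=\delta L/2$. By (5), it is at least $\delta L$. This contradiction refutes $(\ast)$. ∎

## 5 Max Rules with Private Functions

The function $f^*$ charges every voter for all the money spent, and it yields JR. Functions that see only the voter's own funded items are far weaker.

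**Theorem 2.** *For every private $f$ and every integer $k\ge1$, the rule $\mathcal R^m_f$ violates $k$-JR in some scenario with at most $(2k+1)^2$ items. Conversely, let $f(A_v,B)=\max_{b\in B_v}1/c(b)$, with value $0$ if $B_v=\emptyset$. Then $\mathcal R^m_f$ satisfies $4\sqrt m$-JR in all scenarios with $m\ge4$ items.*

*Proof.* Suppose that $k$-JR holds in all scenarios with at most $(2k+1)^2$ items. We use voters who approve one item each. Let $\psi(t)$ be the gain of such a voter when her item, of cost $t$, is funded.

First, $\psi(1)>0$. To see this, take $k+1$ items of cost $1$, limit $k$, and a single voter, whose item must be funded. If $\psi(1)<0$, it is not funded. If $\psi(1)=0$, the winner does not depend on her vote, and she may approve an item that it omits.

Second, let $r=2k+1$. Take $2kr$ items of cost $t$, each with one supporter, and an item of cost $rt$ with $2kr$ supporters. Set $\ell=2krt$. By $k$-JR the expensive item is funded, so at least $r$ cheap items are not. Exchanging it for $r$ of them does not help, so $\psi(rt)\ge\psi(t)/(2k)$. By induction, $\psi(r^i)\ge\psi(1)/(2k)^i$.

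Third, for $i\ge1$, take an item of cost $1$ with $k$ supporters and an item of cost $r^i$ with $r^i-k$ supporters. Set $\ell=r^i$. The cheap item must be funded, so
$$k\psi(1)\ge(r^i-k)\psi(r^i)\ge\frac{r^i-k}{(2k)^i}\,\psi(1).$$
Since $r>2k$, this fails for large $i$.

For the converse, let $\alpha=4\sqrt m\ge8$ and let $B$ be a maximizer. Suppose that a group is $\alpha$-cohesive for $\{a\}$ and has no approved funded item. Then $c(a)\le\ell/\alpha\le\ell/8$. Funding $a$ would raise the group's total satisfaction by at least $\alpha n/\ell$. So $a$ does not fit, and $c(B)>7\ell/8$.

Assign each voter with $B_v\ne\emptyset$ to a cheapest item of $B_v$, and let $n_b$ be the number of voters assigned to $b$. The items of $B$ with $n_b>2n\,c(b)/\ell$ cost at most $\ell/2$ in total. Those with $c(b)<\ell/(4m)$ cost at most $\ell/4$ in total. The remaining items of $B$ therefore cost more than $\ell/8\ge c(a)$ in total.

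Among them, choose an inclusion-minimal set $X$ with $c(X)\ge c(a)$. Then $|X|<4m/\alpha+1=\sqrt m+1$. Removing $X$ loses at most
$$\sum_{b\in X}\frac{n_b}{c(b)}\le\frac{2n|X|}\ell<\frac{\alpha n}\ell.$$
So replacing $X$ by $a$ gives a better feasible budget, a contradiction. ∎

## 6 Greedy Rules

The other two approaches of [5] also fail EJR, and here we need no neutrality.

**Proposition 2.** *If $f$ does not depend on the limit, then neither the Greedy rule nor the Proportional greedy rule for $f$ satisfies EJR.*

*Proof.* Suppose that one of these rules does. Take disjoint sets $T_1,T_2,T_3$ of three unit-cost items each, with union $C$, and two items $a,b$ of cost $10$. For $i\in[3]$, profile $P_i$ has three voters who approve $T_i\cup\{a\}$ and, for each $j\in[3]$, one voter who approves $T_j\cup\{b\}$.

With limit $26$, EJR requires funding $T_i\cup\{a\}$ and giving three items to each supporter of $b$. Doing so with $b$ funded costs at least $13+10+4>26$. Hence the winner is $C\cup\{a\}$.

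The item $a$ must be chosen last. Otherwise at most $8$ has been spent when it is chosen, and the rule makes the same choices up to and including $a$ under limit $18$. Under that limit it must then omit $b$ and an item of some $T_j$. The voter who approves $T_j\cup\{b\}$ is $1$-cohesive for $T_j$ but receives at most two items, contrary to EJR.

Thus, with limit $26$ and partial budget $C$, the rule picks $a$ over $b$ in each $P_i$. By the same argument it picks $b$ over $a$ in the profile $Q_i$ obtained by swapping $a$ and $b$.

Let $\Delta$ be the score of $a$ minus the score of $b$ at $C$, so $\Delta(P_i)\ge0\ge\Delta(Q_i)$. This quantity is a sum over voters, and the profiles $P_1,P_2,P_3$ together contain the same votes as $Q_1,Q_2,Q_3$. Hence all six values are zero. The fixed order then picks the same item in all six profiles, a contradiction. ∎

## 7 Outlook

We found the best approximation of EJR, counted in items, that a Max rule with a neutral satisfaction function can offer. Several questions remain.

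The optimal function $f^*$ reads the limit and may leave money unspent. We do not know whether its guarantee can be matched by a function that ignores the limit, or by a Max rule that satisfies the Budget Monotonicity axiom of [5].

The scenario in Theorem 1 is very large and uses many different costs. It would be useful to know the best guarantee when there are only a few. It would also be interesting to find tight bounds for functions that are not neutral, for the greedy approaches, and for representation measured by cost.
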